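# Inter-Cluster Interference Costs Only a Factor of Four in Over-the-Air Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchical federated learning in which users without knowledge of the fading send uncoded updates to $C$ intermediate servers with $K$ antennas each, and these servers report to a parameter server over a second fading channel. The convergence theorem of Aygün, Kazemi, Gündüz and Duman for this system assumes bounded gradients, has an error floor, and deteriorates as the gains between clusters grow. We remove all three limitations. For arbitrary cross gains and a fixed power budget, we construct a power schedule and combining weights whose aggregation variance is at most $4+o(1)$ times that of an interference-free network. Among such schedules, the constant 4 cannot be reduced, and $\Theta(\log\log C)$ slots per aggregation are necessary and sufficient for a constant factor. Servers that combine only their own users can lose a factor $C$ under every power schedule. For smooth, strongly convex losses, the channel then contributes $O(1/(CKS))$ to the mean squared error after $S$ user transmissions, and $O(\log^2 S)$ transmissions on the second hop suffice. A lower bound for all uncoded schemes shows that this order is optimal when the number of users is large.

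## I. Introduction

In federated learning (FL), mobile users (MUs) train a common model by sending updates, rather than data, to a parameter server (PS) [2]. Over-the-air (OTA) aggregation lets them transmit simultaneously, and a receive array makes this possible without channel state information (CSI) at the transmitters [3]. Hierarchical FL shortens the links by placing an intermediate server (IS) in each cluster of MUs [4].

Aygün, Kazemi, Gündüz and Duman [1] combine these ideas in wireless hierarchical FL (W-HFL). Their Theorem 1 bounds the mean squared distance to the optimum by a contraction with an additive term $Y(t)$. It assumes bounded stochastic gradients. The term $Y(t)$ contains a noise part that is independent of the learning rate and a heterogeneity part that is linear in it, and each leaves an error floor. It also contains interference parts that grow without bound with the gains between clusters.

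Interference has remained an obstacle in later work. Azimi-Abarghouyi and Fodor [5] obtain a nonzero optimality gap caused by interference in a Poisson cluster model. A gap also appears when neighboring cells train different models [6], and a recent overview treats inter-cluster interference as a first-order limitation [7]. Several works let more than one receiver serve an MU [8]–[10]. The closest convergence result among them, due to Sifaou and Li [8], forwards all received signals to a central unit. It retains bounded gradients, a heterogeneity floor, and a constant that depends on ratios of channel gains. For a single cell, time-varying scaling removes the noise floor [11], path-loss bias has been quantified [12] and corrected using transmitter CSI [13], and lower bounds for analog schemes are known [14].

Our starting point is Hanly's observation [15] that, with macrodiversity combining and unlimited power, the capacity of a spread-spectrum network does not depend on the user positions. Under a power limit, a single power vector no longer gives such a guarantee. We show that a short sequence of power vectors does. Our contributions are the following.

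- We prove a convergence bound of order $1/T$ after $T$ global iterations, at fixed power and without bounded gradients (Theorem 1). It applies with exactly the slots, antennas and downlink messages used in [1].
- We construct a schedule for which arbitrary inter-cluster interference costs a factor of at most $4+o(1)$ (Theorem 2 and Corollary 1). This is the main result. To our knowledge, no constant-factor guarantee of this kind was known.
- We show that the constant 4, the $\log\log C$ schedule length, and the use of out-of-cluster signals are all necessary for the receivers considered (Theorem 3). We also prove a lower bound for all uncoded schemes with arbitrary receivers (Theorem 4).

Besides [15], we use the power control iteration of Yates [16], the time-varying scaling of [11], feedback refinement in the manner of Schalkwijk and Kailath [17], separate local and global learning rates as in [18], and a constant-then-decreasing learning rate as in [19].

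Section II gives the model and Section III the scheme. Section IV states the results, Section V evaluates them numerically, and Section VI concludes. The theorems are proved in the appendices.

## II. System Model

There are $C\ge2$ clusters, each with one IS and $M$ MUs. Let $D=CM$, and let $c(u)$ be the cluster of MU $u$. The goal is to minimize
$$F(\theta)=\frac1D\sum_{u=1}^D F_u(\theta),\qquad \theta\in\mathbb R^{2N}\cong\mathbb C^N .$$
Unequal dataset sizes can be absorbed by rescaling the $F_u$.

We use the channel of [1], normalized by the noise level and the power budget. In an *access slot*, MU $u$ sends $x_u\in\mathbb C^N$ with $\mathbb E\|x_u\|^2\le N$. Antenna $k\in[K]$ of IS $c$ receives
$$y_{c,k}=\sum_u\sqrt{a_{uc}}\;h_{u,c,k}\circ x_u+z_{c,k},\tag{1}$$
where $\circ$ is the entrywise product. All fading and noise entries are independent $\mathcal{CN}(0,1)$ and are redrawn in each slot. Thus $a_{uc}\ge0$ is the signal-to-noise ratio of the link at full power.

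A *backhaul slot* has the same form, with the ISs as transmitters, gains $a'_c$, and $K'$ antennas at the PS. Set
$$\rho=\min_u a_{u,c(u)}>0,\qquad \rho'=\min_c a'_c>0 .$$
No condition is placed on the cross gains $a_{uc}$, $c\ne c(u)$.

The gains are fixed and known. Each receiver knows its own fading coefficients, and the transmitters know none. As in [1], broadcasts from the PS to the ISs and from an IS to its cluster are error-free.

## III. W-HFL with Macrodiversity

### A. Ideal Communication

Global iteration $t$ consists of $I$ cluster iterations, each with $\tau$ local steps. It uses a global learning rate $\lambda_t$ and a local learning rate $\eta_t=\chi\lambda_t/(\tau I)$, where $\chi\in[0,1]$.

Each IS starts from $\theta_c^1=\theta(t)$. In cluster iteration $i$, MU $u$ sets $\theta_u^{i,1}=\theta_{c(u)}^i$ and computes
$$\theta_u^{i,j+1}=\theta_u^{i,j}-\eta_t g_u^{i,j},\qquad \bar g_u^i=\frac1\tau\sum_{j=1}^\tau g_u^{i,j},$$
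where $g_u^{i,j}$ is a stochastic gradient of $F_u$ at $\theta_u^{i,j}$. IS $c$ obtains an aggregate $d_c^i$, and the PS later obtains an estimate $\hat m$ of $\sum_c m_c$. The updates are
$$\theta_c^{i+1}=\theta_c^i-\eta_t\tau\,\frac{d_c^i}{\Omega_c},\qquad m_c=\frac1I\sum_{i=1}^I d_c^i,\qquad \theta(t+1)=\theta(t)-\lambda_t\hat m .\tag{2}$$

With ideal links, $d_c^i=D^{-1}\sum_{u:c(u)=c}\bar g_u^i$, $\Omega_c=1/C$ and $\hat m=\sum_c m_c$. The choice $\chi=1$ then gives the error-free algorithm of [1].

### B. OTA Communication

Let $G$ be a number with $\mathbb E\|\bar g_u^i\|^2\le G^2$ for all $u,i$. Theorem 1 supplies such a number for each global iteration.

#### 1) Cluster Aggregation

For a vector of power fractions $q\in[0,1]^D$, define the received power at IS $c$ and the *share* of MU $u$ in it:
$$R_c(q)=1+\sum_u a_{uc}q_u,\qquad s_{uc}(q)=\frac{a_{uc}q_u}{R_c(q)},\qquad s_u(q)=\sum_c s_{uc}(q).$$

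A *frame* of $\ell$ slots consists of power vectors $q^1,\dots,q^\ell$ and weights $\pi_{uc}^b\ge0$ with $\sum_{b,c}\pi_{uc}^b=1/D$ for every $u$. A weight must be zero when the corresponding share is zero, and such terms are omitted below. In slot $b$, MU $u$ sends $x_u=\sqrt{Nq_u^b}\,\bar g_u/G$. IS $c$ forms
$$d_c=\frac{G}{K\sqrt N}\sum_{b=1}^\ell\sum_{k=1}^K\Big(\sum_u\frac{\pi_{uc}^b}{\sqrt{a_{uc}q_u^b}}\,h_{u,c,k}^b\Big)^{*}\circ y_{c,k}^b .\tag{3}$$
This is the matched filter of [1], with weights, and with the inner sum extended to MUs of other clusters. It needs only local CSI. Define
$$V_c=\frac1K\sum_{b,u}\frac{(\pi_{uc}^b)^2}{s_{uc}(q^b)},\qquad \Omega_c=\Big[\Big(\sum_{b,u}\pi_{uc}^b\Big)^2+V_c\Big]^{1/2},$$
and let $V=\sum_cV_c$ and $\Omega=\sum_c\Omega_c\le1+\sqrt{CV}$. An IS with $\Omega_c=0$ keeps its model and stays silent.

Lemma 1 shows that $\sum_c d_c$ is unbiased for $D^{-1}\sum_u\bar g_u$, and that its worst-case variance is exactly $VG^2$. For given powers, the Cauchy–Schwarz inequality shows that $V$ is minimized by
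$$\pi_{uc}^b=\frac{s_{uc}(q^b)}{DZ_u},\qquad Z_u=\sum_b s_u(q^b),\qquad\text{which gives}\qquad V=\frac1{KD^2}\sum_u\frac1{Z_u}.\tag{4}$$

#### 2) Global Aggregation

We allow two methods, each with a variance parameter $V'$.

*Single slot.* All ISs transmit simultaneously, as in [1]. IS $c$ uses the input $m_c/\Omega_c$ and the power fraction $\rho'\Omega_c/(a'_c\Omega)$. The PS applies (3) with weights $\Omega_c$ and $K'$ antennas. Here $V'=(1+1/\rho')/K'$.

*Refinement over $\ell'$ slots.* Let
$$\alpha=\Big(C+\frac C{K'}+\frac1{K'\rho'}\Big)^{-1},\qquad \varepsilon=(1-\alpha)^{\ell'},\qquad G_{c,b}=(1-\alpha)^{(b-1)/2}\,\Omega_cG .$$
IS $c$ keeps a residual $e_c$, initially $m_c$. Slot $b$ proceeds as follows.

1. Each coordinate $n$ is assigned to a uniformly random IS $c$, using a shared seed. That IS sends $\sqrt{CN\rho'/a'_c}\;e_c^n/G_{c,b}$.
2. The PS computes $\tilde e^n=\frac{G_{c,b}}{K'\sqrt{CN\rho'}}\sum_k (h_{c,k}^n)^*y_k^n$ and broadcasts the single vector $C\alpha\tilde e$.
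3. Each IS subtracts this vector from its residual on its own coordinates.

The estimate $\hat m$ is the sum of the $\ell'$ broadcasts divided by $1-\varepsilon$. Here $V'=\varepsilon/(1-\varepsilon)^2$.

## IV. Convergence Analysis

The losses may be deterministic, or random and independent of the channels. Let $\theta^*$ minimize $F$.

**Assumption 1.** Every $\nabla F_u$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2.** Given the losses and everything generated earlier, each stochastic gradient is unbiased with variance at most $\sigma^2$. Simultaneous gradients are ordered arbitrarily for this purpose. Moreover, $\mathbb E\|\nabla F_u(\theta^*)\|^2\le\zeta^2$ for all $u$, and $\mathbb E\|\theta(0)-\theta^*\|^2\le r_0^2$.

Gradients are thus bounded only at the optimum. Let $G_*^2=\zeta^2+\sigma^2/\tau>0$. Fix any $W\ge V/I+\Omega^2V'$, and set
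$$\Lambda=WG_*^2+\frac{\sigma^2}{D\tau I}.$$

**Theorem 1.** *Consider any frame and either method of global aggregation.*

*(a) Let $0\le\lambda_t\le1/(2L)$, and use $G=G_t$ in iteration $t$, where*
$$G_t=\frac{G_*+Lr_t}{1-\chi L\lambda_t},\qquad r_{t+1}=\sqrt{(1-\mu\lambda_t)^2r_t^2+\lambda_t^2\Big(WG_t^2+\frac{\sigma^2}{D\tau I}\Big)}+\chi L\lambda_t^2G_t .\tag{5}$$
*Then all power constraints hold, and $\mathbb E\|\theta(t)-\theta^*\|^2\le r_t^2$ for all $t$.*

*(b) Fix $\delta\in(0,1]$ and an integer*
$$n_0\ge\max\Big\{3\kappa,\ \frac{16\kappa^2W}{\delta^2},\ \frac{64\chi^2\kappa^2(1+\sqrt W)^2}{\delta^2W}\Big\}.$$
*Let $T_0=\lceil2n_0\ln(1+n_0\mu^2r_0^2/\Lambda)\rceil$ and $\lambda_t=1/[\mu(n_0+(t+1-T_0)^+)]$. For every $T\ge T_0+8n_0/\delta$,*
$$\mathbb E\|\theta(T)-\theta^*\|^2\le\frac{(1+\delta)^2\,\Lambda}{\mu^2\,(T-T_0)} .\tag{6}$$

*Proof:* See Appendix A.

**Remark 1.** Take $\ell=1$, single-slot global aggregation and $\chi=1$. The scheme then uses the same slots as [1], and (6) has no floor for any $\tau,I,K,K'$. The weights in (3) matter here. With the scaling in [1], the mean update weights the MUs according to their path gains, so the cross term discarded in [1, Lemma 3] need not vanish. Our proofs use no result of [1].

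The cross gains enter (6) only through $V$, since $\Omega\le 1+\sqrt{CV}$. Our benchmark is
$$V_0=\frac1{CK}\Big(1+\frac1{M\rho}\Big).$$
By (4), a network with own-cluster gains $\rho$ and no cross gains has $V=V_0/\ell$ at full power.

**Theorem 2.**

*(a) Suppose that $\bar\ell:=\ell-\ln\ell-\log_2\log_2C-3>0$. For arbitrary cross gains, there is a frame of $\ell$ slots with*
$$V\le\frac{4V_0}{\bar\ell}.$$
*In particular, $V\le8V_0/\ell$ whenever $\ell\ge12+3\log_2\log_2C$.*

*(b) If all gains $a_{uc}$ are at least $a_{\min}>0$, then for every $\ell\ge1$ there is a frame with $V\le(1+1/a_{\min})/(CK\ell)$.*

*Proof:* See Appendix B. Part (b) is a finite-power form of the phenomenon found in [15].

Let $S=\ell IT$ be the total number of access slots, and let $Q=\tau IT$ be the number of gradients per MU.

**Corollary 1.** *Fix $\delta\in(0,1]$. Use the frame of Theorem 2(a) with $\bar\ell\ge\ell/(1+\delta)$, and refinement with $\ell'=\lceil\alpha^{-1}\ln(18CK\ell I/\delta)\rceil$. Apply Theorem 1(b) with $W=4(1+\delta)^2V_0/(\ell I)$. For all cross gains and all $T\ge(1+1/\delta)T_0+8n_0/\delta$,*
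$$\mathbb E\|\theta(T)-\theta^*\|^2\le\frac{(1+\delta)^5}{\mu^2}\left[4\Big(1+\frac1{M\rho}\Big)\frac{\zeta^2+\sigma^2/\tau}{CKS}+\frac{\sigma^2}{DQ}\right].\tag{7}$$
*The expected excess loss is at most $L/2$ times this bound.*

*Proof:* We have $V\le4(1+\delta)V_0/\ell\le 8V_0$ and $CKV_0\ge1$, so $\Omega^2\le2+2CV\le18CKV_0$. Also $\varepsilon\le\delta/(18CK\ell I)\le1/2$, so $V'\le4\varepsilon$. Hence $\Omega^2V'\le4\delta V_0/(\ell I)$, and $W$ is admissible. Now use (6) and $T-T_0\ge T/(1+\delta)$. The last claim follows from smoothness. ∎

**Remark 2.** Few global aggregations are needed for (7). Choose $I$ so large that $W\le\delta^2/(6\kappa)$, and take $\chi\le\delta\sqrt{W/\kappa}/10$. Then $n_0=\lceil3\kappa\rceil$ is admissible. Since $\Lambda\ge WG_*^2$, we get $T_0=O(\log I)$ as $I$ grows with the network, $\delta$, $\ell$, $\tau$ and the problem constants fixed. Thus (7) holds with $T=O(\log S)$ global iterations and $\ell'T=O(\log^2S)$ backhaul slots, for any $K'\ge1$ and $\rho'>0$.

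The next theorem shows that Theorem 2 is sharp. Let $V_\ell^*$ be the infimum of $V$ over all frames of $\ell$ slots.

**Theorem 3.**

*(a) In every network, $V_\ell^*\ge1/(CK\ell)$.*

*(b) Suppose that $a_{uc}\ge\gamma\,a_{u,c(u)}$ for all $u,c$, where $\gamma\in(0,1]$. Every frame in which the ISs combine only their own MUs has $V\ge\gamma/(K\ell)$.*

*(c) Let all own-cluster gains equal $\rho$. Then*
$$\sup_{\text{cross gains}}CK\ell\,V_\ell^*\ \ge\ \max\Big\{\frac{4(\sqrt{C+1}-1)^2}{C},\ \frac14\,C^{2^{-\ell}}\Big\}.$$

*Proof:* See Appendix C.

**Remark 3.** Part (b) covers the cluster-only combining of [1] under any power control and time sharing. For fixed $\gamma$, its lower bound does not decrease as ISs are added. In part (c), letting $C$ and $M\rho$ grow shows that the constant 4 cannot be reduced. The second term shows that any constant factor requires $\ell\ge\log_2\log_2C-O(1)$.

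We finally allow arbitrary receivers. Call a scheme *uncoded* if every query point and every transmitted vector of an MU is the sum of two terms:

- a linear combination of its earlier stochastic gradients, with coefficients in $\mathbb C^{N\times N}$ fixed in advance;
- a vector supplied by the servers.

The servers may pool all past received signals and CSI at no cost, process them arbitrarily, and supply a different vector to each MU. This class contains W-HFL and the scheme of Section III.

**Theorem 4.** *Let $f=\sum_c(1-1/R_c(\mathbf 1))$ and $\bar G^2=\zeta^2+\sigma^2/Q$. Suppose that $r_0>0$ and $r_0^2\ge2\zeta^2/(\mu^2D)$. There is a random problem satisfying Assumptions 1 and 2 on which the output $\hat\theta$ of every uncoded scheme with $S$ access slots and $Q$ gradients per MU satisfies*
$$\mu^2\,\mathbb E\|\hat\theta-\theta^*\|^2\ge\Big(\frac1{\mu^2r_0^2}+\frac{DQ}{\sigma^2}\Big)^{-1}+\left[\Big(\frac2{\mu^2r_0^2}+\frac{KfS}{\bar G^2}\Big)^{-1}-\frac{\bar G^2}D\right]^+ .\tag{8}$$
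*The first term is zero if $\sigma=0$.*

*Proof:* See Appendix D.

**Remark 4.** Suppose that $S\to\infty$, $D/(CKS)\to\infty$ and $\sigma^2/\tau=o(\zeta^2)$. This regime is compatible with Corollary 1, whose requirements do not grow with $M$ when $M\rho$ is fixed. Up to factors arbitrarily close to one, the lower and upper bounds on $\mu^2$ times the error are then
$$\frac{\zeta^2}{KfS}+\frac{\sigma^2}{DQ}\qquad\text{and}\qquad\frac{4V_0\zeta^2}{S}+\frac{\sigma^2}{DQ}.$$
The benchmark network has $1/(Kf)=V_0$. So our scheme under arbitrary interference is within a factor 4 of the best uncoded scheme in that network, even if the latter has an ideal backhaul. Since $f<C$ always holds, our scheme is also within $4(1+1/(M\rho))$ of the best uncoded scheme in each individual network.

## V. Numerical Results

The table gives the cost of interference, $\ell V/V_0$, for $M\rho=100$. Its entries are evaluations of Theorems 2(a) and 3(b), not training experiments.

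| Combining | Cross gains | $C=16$ | $C=64$ | $C=256$ |
|---|---|---|---|---|
| Own cluster only, any frame | all equal to $\rho$ | $\ge15.8$ | $\ge63.3$ | $\ge253$ |
| Proposed, $\ell=20$ | arbitrary | $\le6.67$ | $\le7.01$ | $\le7.27$ |
| Proposed, $\ell=100$ | arbitrary | $\le4.43$ | $\le4.46$ | $\le4.48$ |

Serving the clusters one at a time costs a factor $C$, so the guarantee of Theorem 2(a) is useful for more than four clusters. For every $C$, the weights (4) are at least as good as cluster-only weights at the same powers.

## VI. Conclusions

With a short power schedule and macrodiversity combining, W-HFL converges to the exact optimum at fixed power, with a rate guarantee that does not depend on the cross gains. Interference costs a factor of at most $4+o(1)$, and the second hop needs only polylogarithmically many slots.

The results assume known large-scale gains and an error-free downlink. The constant 4 is shown to be sharp for the receivers (3) and general gain matrices, and it may be smaller for planar path-loss models. The lower bound (8) matches only when the number of users is large, and it does not cover coded transmission.

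## Appendix A: Proof of Theorem 1

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 1.** *Suppose that $\|\bar g_u\|_{L^2}\le G$ for all $u$. Given the past, including these inputs, the $d_c$ are independent with means $\bar d_c=\sum_{b,u}\pi_{uc}^b\bar g_u$. Moreover,*
$$\mathbb E\|d_c-\bar d_c\|^2\le V_cG^2,\qquad \|d_c\|_{L^2}\le\Omega_cG .$$
*The first bound is an equality if $\|\bar g_u\|_{L^2}=G$ for all $u$.*

*Proof:* Condition on the past, and fix a slot, an IS, an antenna and a coordinate $n$. Let $v$ be the combining coefficient in (3) and $y$ the received symbol. The pair $(v,y)$ is circularly symmetric Gaussian. Hence $\mathbb E[v^*y]=(\sqrt N/G)\sum_u\pi_{uc}^b\bar g_u^n$, and the Gaussian fourth-moment formula gives
$$\operatorname{Var}(v^*y)=\mathbb E|v|^2\,\mathbb E|y|^2=\sum_u\frac{(\pi_{uc}^b)^2}{a_{uc}q_u^b}\Big(1+\sum_{u'}a_{u'c}|x_{u'}^n|^2\Big).$$
These pairs are independent across slots, ISs, antennas and coordinates. The last factor, summed over $n$, has expectation at most $NR_c(q^b)$, with equality in the stated case. This proves the variance bound. The second bound follows from orthogonality and $\|\bar d_c\|_{L^2}\le G\sum_{b,u}\pi_{uc}^b$. ∎

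**Lemma 2.** *Suppose that $\|m_c\|_{L^2}\le\Omega_cG$ for all $c$. Under either method of global aggregation, the power constraints hold, $\hat m$ is conditionally unbiased for $\sum_cm_c$, and $\mathbb E\|\hat m-\sum_cm_c\|^2\le\Omega^2V'G^2$.*

*Proof:* In the single-slot method, IS $c$ has share $(\Omega_c/\Omega)\rho'/(1+\rho')$. The calculation in Lemma 1 does not use the normalization of the weights, and it gives the claim.

For refinement, suppose that $\|e_c\|_{L^2}\le G_{c,b}$ before slot $b$. Each coordinate is assigned to $c$ with probability $1/C$, so the expected energy is at most $N$. Given that assignment, $\tilde e^n$ has mean $e_c^n$ and variance $|e_c^n|^2/K'+G_{c,b}^2/(K'CN\rho')$. The new residual therefore has conditional mean $(1-\alpha)e_c$ and second moment at most
$$G_{c,b}^2\Big[1-\frac1C+\frac{(1-C\alpha)^2}C+C\alpha^2\Big(\frac1{K'}+\frac1{K'C\rho'}\Big)\Big]=(1-\alpha)G_{c,b}^2 .$$
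By induction, the final residual has conditional mean $\varepsilon m_c$, and $\|e_c-\varepsilon m_c\|_{L^2}\le\|e_c\|_{L^2}\le\sqrt\varepsilon\,\Omega_cG$. Finally,
$$\hat m-\sum_cm_c=-\frac1{1-\varepsilon}\sum_c(e_c-\varepsilon m_c),$$
and the triangle inequality completes the proof. ∎

*Proof of part (a).* Assume inductively that $\|\theta(t)-\theta^*\|_{L^2}\le r_t$. We claim that
$$\|\theta_c^i-\theta(t)\|_{L^2}\le(i-1)\eta_t\tau G_t,\qquad\|\theta_u^{i,j}-\theta(t)\|_{L^2}\le i\eta_t\tau G_t\le\chi\lambda_tG_t .\tag{9}$$

Suppose that (9) holds through the first $j$ query points of cluster iteration $i$. Split each gradient into $\nabla F_u(\theta^*)$, its sampling noise, and $\nabla F_u(\theta_u^{i,j'})-\nabla F_u(\theta^*)$. The noise terms are orthogonal to one another and to $\nabla F_u(\theta^*)$. Therefore
$$\Big\|\sum_{j'\le j}g_u^{i,j'}\Big\|_{L^2}\le\sqrt{j^2\zeta^2+j\sigma^2}+jL(r_t+\chi\lambda_tG_t)\le\tau G_t .$$
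This gives (9) for the next query point. For $j=\tau$ it gives $\|\bar g_u^i\|_{L^2}\le G_t$, so the MUs meet their power constraints. Lemma 1 and (2) then give (9) for $\theta_c^{i+1}$. This proves the claim and shows that $\|m_c\|_{L^2}\le\Omega_cG_t$, so Lemma 2 applies.

Now write $\hat m=\nabla F(\theta(t))+\Delta+\nu_1+\nu_2+\nu_3$. Here $\Delta$ is the average of $\nabla F_u(\theta_u^{i,j})-\nabla F_u(\theta(t))$ over $u,i,j$. The terms $\nu_1,\nu_2,\nu_3$ are the averaged sampling noise, the averaged access error and the backhaul error. By (9), Assumption 2 and the two lemmas,
$$\|\Delta\|_{L^2}\le\chi L\lambda_tG_t,\quad\mathbb E\|\nu_1\|^2\le\frac{\sigma^2}{D\tau I},\quad\mathbb E\|\nu_2\|^2\le\frac{VG_t^2}I,\quad\mathbb E\|\nu_3\|^2\le\Omega^2V'G_t^2 .$$

The three noises are sums of distinct martingale differences. They are thus orthogonal to one another and to $\theta(t)-\lambda_t\nabla F(\theta(t))-\theta^*$. For $\lambda_t\le1/L$, a gradient step is a contraction with factor $1-\mu\lambda_t$. Adding the second moments, and then adding $\lambda_t\|\Delta\|_{L^2}$ by the triangle inequality, gives (5). ∎

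*Proof of part (b).* Put $z_t=\mu r_t$, $a=\mu\lambda_t\le1/n_0\le1/3$, $w=\kappa\sqrt W$ and $B=2\chi\kappa(1+\sqrt W)$. We have $G_t\le2(G_*+\kappa z_t)$ and $G_t-G_*=\kappa z_t+\chi\kappa aG_t$. The triangle inequality in $\mathbb R^2$ turns (5) into
$$z_{t+1}\le\sqrt{(1-a)^2z_t^2+a^2(\sqrt\Lambda+wz_t)^2}+Ba^2(G_*+\kappa z_t).\tag{10}$$
The choice of $n_0$ gives $w\le\delta\sqrt{n_0}/4$ and $B\le\delta\sqrt{Wn_0}/4$. Hence $B\kappa\le\delta^2n_0/16$ and $BG_*\le\delta\sqrt{n_0\Lambda}/4$.

Let $\bar z=2\sqrt{\Lambda/n_0}$. If $z_t\ge\bar z$, then $\sqrt\Lambda+wz_t\le\frac34\sqrt{n_0}\,z_t$. The square root in (10) is then at most
$$z_t\sqrt{1-2a+a/3+9a/16}\le(1-a/2)z_t,$$
and the last term is at most $az_t/4$. The right side of (10) increases with $z_t$, so in all cases $z_{t+1}\le\max\{\bar z,(1-a/4)z_t\}$. Since $a=1/n_0$ for $t<T_0$, it follows that $z_t\le\bar z$ for all $t\ge T_0$.

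For $t\ge T_0$, let $k=n_0+t-T_0$, so that $a=1/(k+1)$. Then (10) gives
$$(k+1)z_{t+1}\le\sqrt{k^2z_t^2+(1+\delta/2)^2\Lambda}+\frac{3\delta\sqrt{n_0\Lambda}}{8(k+1)} .$$
Iterate this $m=T-T_0$ times, using $\sqrt{(x+y)^2+v}\le\sqrt{x^2+v}+y$ for $x,y,v\ge0$:
$$(n_0+m)z_T\le\sqrt{\big(4n_0+m(1+\delta/2)^2\big)\Lambda}+\tfrac38\delta\sqrt{n_0\Lambda}\,\ln(1+m/n_0).$$
Since $m\ge8n_0/\delta$, the first term is at most $(1+0.7\delta)\sqrt{(n_0+m)\Lambda}$. Since $\ln x\le(2/e)\sqrt x$, the second is at most $0.3\delta\sqrt{(n_0+m)\Lambda}$. This proves (6). ∎

## Appendix B: Proof of Theorem 2

The following lemma is constrained power control [16], applied to the macrodiversity shares.

**Lemma 3.** *For any targets $t_u\ge0$, there is $q\in[0,1]^D$ such that $s_u(q)\le t_u$ for all $u$, and $q_u=1$ whenever $s_u(q)<t_u$.*

*Proof:* Consider the map on $[0,1]^D$ whose $u$-th component is
$$\min\Big\{1,\ t_u\Big/\sum_c\frac{a_{uc}}{R_c(q)}\Big\}.$$
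It is continuous and nondecreasing in each coordinate. Its iterates from zero therefore increase to a fixed point, which has both properties. ∎

We will repeatedly use the identity
$$\sum_us_u(q)=\sum_c\Big(1-\frac1{R_c(q)}\Big).\tag{11}$$

*Proof of part (a).* In each slot we try to raise the accumulated share of every MU to a common level, and this level falls from slot to slot.

**Step 1: The levels.** Let $x_1=\bar\ell$, $x_{b+1}=x_b^2/(x_b+1)$ and $y_b=x_b/2$. The levels $y_b$ are positive and decreasing, and
$$\frac2{y_{b+1}}-\frac2{y_b}=\frac1{y_b^2}.\tag{12}$$

We show that $y_\ell\le1/C$. Each step lowers $x+\ln x$ by $\frac x{x+1}+\ln(1+\frac1x)\ge1$. Initially $x_1+\ln x_1\le\ell-\log_2\log_2C-3$. Put $j=\lceil\log_2\log_2C\rceil$. After $\ell-1-j$ steps we have $x+\ln x\le-1$, and hence $x\le1/2$. Each of the remaining $j$ steps replaces $x$ by at most $x^2$. Thus $x_\ell\le2^{-2^j}\le1/C$.

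**Step 2: The powers.** Let $s_0=\rho/(1+M\rho)$ and $z_u^0=0$. In slot $b$, obtain $q^b$ from Lemma 3 with targets $t_u=s_0(y_b-z_u^{b-1})^+$. Set
$$z_u^b=z_u^{b-1}+s_u(q^b)/s_0,\qquad A_b=\{u:z_u^b<y_b\}.$$
Every MU in $A_b$ has missed its target, so it transmits at full power. If $M_c\le M$ of these MUs lie in cluster $c$, then $1-1/R_c\ge\rho M_c/(1+\rho M_c)\ge s_0M_c$. By (11),
$$\sum_u(z_u^b-z_u^{b-1})\ge|A_b| .\tag{13}$$
Interference may move share from one MU to another, but the total always satisfies (13).

**Step 3: The last slot meets all targets.** In slot $\ell$, every target is at most $s_0/C$. The total share is therefore at most $Ms_0$, and (11) forces $R_c\le1+M\rho$ for every $c$. An MU at full power would then have share at least $s_0$, which exceeds its target. Hence $A_\ell=\emptyset$.

**Step 4: A potential.** For $y>0$ and $z\ge0$, define
$$\psi_y(z)=\max_{0\le p\le1/y}(2p-p^2z)=\begin{cases}2/y-z/y^2,&z\le y,\\1/z,&z\ge y.\end{cases}$$
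All increments in slot $b$ occur within $[0,y_b]$, where $\psi_{y_b}$ has slope $-1/y_b^2$. By (13),
$$\sum_u\psi_{y_b}(z_u^b)\le\sum_u\psi_{y_b}(z_u^{b-1})-\frac{|A_b|}{y_b^2}.$$

Now lower the level from $y_b$ to $y_{b+1}$. The terms with $u\notin A_b$ do not change. Every other term grows by at most $2/y_{b+1}-2/y_b$, because $2p-p^2z\le2/y_{b+1}-z/y_b^2$ for $p\in[1/y_b,1/y_{b+1}]$. By (12), the total growth is at most $|A_b|/y_b^2$, which is covered by the preceding decrease.

Combining all slots and using $A_\ell=\emptyset$, we get
$$\sum_u\frac1{z_u^\ell}=\sum_u\psi_{y_\ell}(z_u^\ell)\le D\,\psi_{y_1}(0)=\frac{4D}{\bar\ell}.$$
Substituting $Z_u=s_0z_u^\ell$ in (4) gives $V\le4/(KDs_0\bar\ell)=4V_0/\bar\ell$.

For the last claim of (a), note that $\ell/2-\ln\ell$ exceeds 3 at $\ell=12$ and has derivative greater than $1/3$ thereafter. Thus $\bar\ell\ge\ell/2$ when $\ell\ge12+3\log_2\log_2C$. ∎

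*Proof of part (b).* Apply Lemma 3 with the common target $t=(C/D)\,a_{\min}/(1+a_{\min})$. If some MU misses it, that MU is at full power, so $R_c\ge1+a_{\min}$ for every $c$. Then (11) gives a total share of at least $Dt$, a contradiction. Hence $s_u=t$ for all $u$. Repeat this power vector $\ell$ times and use (4). ∎

## Appendix C: Proof of Theorem 3

(a) By (11), $\sum_uZ_u\le\ell C$. The claim follows from (4) and the Cauchy–Schwarz inequality.

(b) For cluster-only weights, the minimum of $V$ is given by (4) with $Z_u=\sum_bs_{u,c(u)}(q^b)$. Every IS has $R_c(q)\ge1+\gamma\sum_ua_{u,c(u)}q_u$, so $\sum_uZ_u\le\ell/\gamma$. Apply the Cauchy–Schwarz inequality again.

(c) Denote the supremum by $A$. We may assume that it is finite, and $A\ge1$ by (a). Fix $\xi>0$, and choose numbers $\Gamma_k\ge1$ successively so that $\xi^2\Gamma_k\ge M\rho\,\Gamma_{k'}^{k'}$ for all $k'<k$. For an MU $u$ in cluster $k$, set
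$$a_{uc}=\rho\,\Gamma_k^{\,k-c}\quad(c\le k),\qquad a_{uc}=0\quad(c>k).$$

Consider one slot. Let $i$ be the largest index of an IS that receives power at least $\xi$ from some cluster $k$, so that $k\ge i$. If there is no such IS, let $i=1$. Then:

- At each IS $c>i$, every cluster has total share below $\xi$.
- At IS $i$, the clusters $k'<i$ have share zero.
- At each IS $c<i$, cluster $k$ is received with power at least $\xi\Gamma_k$. Every cluster $k'<i$ is received with power at most $\xi^2\Gamma_k$, so its share is at most $\xi$.

Apart from at most $C\xi$ per cluster, the vector of cluster shares therefore lies in
$$\mathcal P_i=\Big\{z\in\mathbb R_+^C:\ z_k=0\text{ for }k<i,\ \ \sum_kz_k\le i\Big\}.$$
By (4) and the Cauchy–Schwarz inequality within each cluster, every frame satisfies $KC^2V\ge\sum_k(z_k+\ell C\xi)^{-1}$ for some $z\in\mathcal P_{i_1}+\dots+\mathcal P_{i_\ell}$.

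There are finitely many such sums, and each is compact. Take nearly optimal frames, let $\xi\to0$, and pass to a convergent subsequence. We obtain indices $i_1\le\dots\le i_\ell$ and a vector $z\in\sum_b\mathcal P_{i_b}$ with
$$\sum_k\frac1{z_k}\le\frac{AC}\ell .\tag{14}$$

Each slot contributes at most 1 to $\sum_kz_k/k$. Hence
$$4(\sqrt{C+1}-1)^2\le\Big(\sum_kk^{-1/2}\Big)^2\le\sum_k\frac{z_k}k\cdot\sum_k\frac1{z_k}\le AC,$$
which is the first bound.

For the second bound, (14) forces $z_1>0$, so $i_1=1$. Put $i_{\ell+1}=C+1$. The clusters $k<i_{b+1}$ receive share only in slots $1,\dots,b$, and their total is at most $\ell i_b$. The Cauchy–Schwarz inequality and (14) give $(i_{b+1}-1)^2\le ACi_b$. Hence $i_{b+1}\le\sqrt{4ACi_b}$. By induction, $C\le i_{\ell+1}\le(4AC)^{1-2^{-\ell}}$, and so $4A\ge C^{2^{-\ell}}$. ∎

## Appendix D: Proof of Theorem 4

**Step 1: The problem.** Take $\theta(0)=0$, $\zeta_0=\zeta/(\mu\sqrt N)$ and $\sigma_0=\sigma/(\mu\sqrt N)$. Let $\phi\sim\mathcal{CN}(0,p\mathbf I)$, where $Np=r_0^2-\zeta^2/(\mu^2D)\ge r_0^2/2$. With independent $U_{u,j}\sim\mathcal{CN}(0,\mathbf I)$ for $0\le j\le Q$, set
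$$v_u=\phi+\zeta_0U_{u,0},\qquad w_{u,j}=v_u+\sigma_0U_{u,j}\quad(j\ge1),\qquad F_u(\theta)=\frac\mu2\|\theta-v_u\|^2 .$$
The $j$-th stochastic gradient of MU $u$ at $\theta$ is $\mu(\theta-w_{u,j})$. Then $\theta^*=D^{-1}\sum_uv_u$, and both assumptions hold.

**Step 2: A linear model.** Let $H$ collect all fading coefficients and any independent randomness of the servers. By induction, each transmitted vector is a fixed linear function of that MU's samples $w_{u,j}$, plus a vector known to the servers. Given $H$, the known parts can be removed and restored slot by slot.

Let $\nu^2=\zeta_0^2+\sigma_0^2/Q$, and stack the $U_{u,j}$ into a vector $U_u$. Let $\mathbf E$ be the block column with first block $\zeta_0\mathbf I/\nu^2$ and $Q$ further blocks $\sigma_0\mathbf I/(Q\nu^2)$. Then $\mathbf E^*\mathbf E=\mathbf I/\nu^2$, and the samples of MU $u$ are a fixed linear function of $U_u+\mathbf E\phi$. The servers' observation is therefore equivalent to $H$ and
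$$Y=\sum_u\mathbf B_u(U_u+\mathbf E\phi)+Z,$$
where $Z$ is the receiver noise and $\mathbf B_u$ is linear in the fading of MU $u$.

Write $\mathbf B=[\mathbf B_1\cdots\mathbf B_D]$ and $\Sigma=\mathbf I+\mathbf B\mathbf B^*$. The posterior covariance of $\phi$ is $(\mathbf I/p+\mathbf J)^{-1}$, where
$$\mathbf J=\sum_{u,u'}\mathbf E^*\mathbf B_u^*\Sigma^{-1}\mathbf B_{u'}\mathbf E .$$
Negating all fading coefficients of one MU preserves both $\Sigma$ and the law of $H$. The terms with $u\ne u'$ are bounded, so they have mean zero. Hence
$$\mathbb E\operatorname{tr}\mathbf J\le\nu^{-2}\,\mathbb E\operatorname{tr}(\mathbf B^*\Sigma^{-1}\mathbf B).\tag{15}$$

**Step 3: The power constraint.** The covariance of $(U_u)_u$ given $(Y,\phi,H)$ is $\mathbf I-\mathbf B^*\Sigma^{-1}\mathbf B$. Given $(\phi,H)$, reveal the scalar observations in time order. Let $\mathbf P\preceq\mathbf I$ be the posterior covariance just before an observation with row $\mathbf b^*$. That observation lowers the trace by
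$$\frac{\mathbf b^*\mathbf P^2\mathbf b}{1+\mathbf b^*\mathbf P\mathbf b}\le\frac v{1+v},\qquad v=\mathbf b^*\mathbf P\mathbf b .$$

Here $v$ is the conditional variance of the noiseless received symbol, since the part supplied by the servers is determined by the conditioning. Thus $\mathbb Ev$ is at most the second moment of that symbol. The current fading is independent of the transmitted vectors, so for coordinate $n$ at IS $c$ this second moment is $\sum_ua_{uc}\mathbb E|x_u^n|^2$.

By Jensen's inequality and the power constraint, one antenna of IS $c$ lowers the expected trace by at most $N(1-1/R_c(\mathbf 1))$ per slot. With (15), this gives $\mathbb E\operatorname{tr}\mathbf J\le NKfS/\nu^2$. The minimum mean squared error for $\phi$ therefore satisfies
$$\operatorname{mmse}(\phi)\ge\frac{N^2}{N/p+\mathbb E\operatorname{tr}\mathbf J}\ge\Big(\frac2{r_0^2}+\frac{\mu^2KfS}{\bar G^2}\Big)^{-1}.\tag{16}$$

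**Step 4: From $\phi$ to $\theta^*$.** Let $\bar w$ be the average of all $DQ$ samples. The Gaussian vector $(\phi,\theta^*,\bar w)$ is independent of the differences $w_{u,j}-\bar w$. Given all samples, the conditional means of $\phi$ and $\theta^*$ are thus $c_0\bar w$ and $c_1\bar w$, where
$$c_0=\frac p{p+\nu^2/D}\le c_1=\frac{p+\zeta_0^2/D}{p+\nu^2/D}.$$
The observation depends on $(\phi,\theta^*)$ only through the samples. Orthogonality then gives
$$\operatorname{mmse}(\phi)\le\frac{\bar G^2}{\mu^2D}+c_0^2\operatorname{mmse}(\bar w),\qquad\operatorname{mmse}(\theta^*)=\Big(\frac1{r_0^2}+\frac{\mu^2DQ}{\sigma^2}\Big)^{-1}+c_1^2\operatorname{mmse}(\bar w).$$
Combining these relations with $c_1\ge c_0$ and (16) proves (8). ∎

## References

[1] O. Aygün, M. Kazemi, D. Gündüz, and T. M. Duman, "Over-the-air federated edge learning with hierarchical clustering," arXiv:2207.09232, July 2022.

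[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 20, no. 8, 2021.

[4] M. S. H. Abad, E. Ozfatura, D. Gündüz, and O. Ercetin, "Hierarchical federated learning across heterogeneous cellular networks," in *Proc. ICASSP*, 2020.

[5] S. M. Azimi-Abarghouyi and V. Fodor, "Scalable hierarchical over-the-air federated learning," arXiv:2211.16162.

[6] Z. Wang, Y. Zhou, Y. Shi, and W. Zhuang, "Interference management for over-the-air federated learning in multi-cell wireless networks," arXiv:2206.02398.

[7] S. M. Azimi-Abarghouyi, M. Bennis, and L. Tassiulas, "Hierarchical federated learning for networked AI: From communication saving to architecture-aware design," arXiv:2605.00931.

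[8] H. Sifaou and G. Y. Li, "Over-the-air federated learning over scalable cell-free massive MIMO," arXiv:2212.06482.

[9] C. Chen, E. Björnson, and C. Fischione, "Over-the-air computation in cell-free massive MIMO systems," arXiv:2409.00517.

[10] H. Liu, J. Xue, J. Xu, Y. Liu, and Z. Lu, "Hybrid hierarchical federated learning over 5G/NextG wireless networking," arXiv:2604.09680.

[11] T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[12] M. F. Ul Abrar and N. Michelusi, "Biased federated learning under wireless heterogeneity," arXiv:2503.06078.

[13] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832.

[14] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

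[15] S. V. Hanly, "Capacity and power control in spread spectrum macrodiversity radio networks," *IEEE Trans. Commun.*, vol. 44, no. 2, 1996.

[16] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[17] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, 1966.

[18] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[19] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232.
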